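# A Dichotomy for Depth Compression of Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep network with no shallow approximation on its whole domain may still have one on the inputs that actually occur. This is why compression algorithms look at data. Burstein and Wilmes constructed a network for which such an approximation is hard to find. We ask for which networks the data helps, and show that, apart from memorization, there are none. For every Lipschitz network on the $n$-dimensional cube, and every target depth and norm, there is a sharp error threshold. Errors above it can be attained without any data. Errors below it require $2^{\Omega(n)}$ statistical queries, even when the network is promised to be close to a single neuron on the data. For unrestricted algorithms, beating the threshold for one more layer is as hard as learning shallow networks from scratch. For arbitrary networks on arbitrary domains, we characterize statistical query compression: it is possible with polynomial complexity exactly when a model chosen in advance works outside polynomially many small balls. Under a standard cryptographic assumption, polynomial-time algorithms obey the same restriction.

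## 1 Introduction

The layers of a neural network are evaluated one after another, so a model that is deep at training time is slow at prediction time. The usual remedy is to collect unlabeled inputs, label them with the deep "teacher," and fit a shallow "student" to the result [6,2,12].

The unlabeled inputs have a specific job in this procedure. Depth separation theorems exhibit teachers that no small shallow student can approximate over certain distributions. They are known for depths two and three [8], and, for ReLU networks with inputs of exponential magnitude, for all adjacent depths [19]. The hope is that the real distribution is kinder, and that samples from it will lead to a student that works there even though it fails elsewhere. A natural algorithmic goal is therefore to find a good student whenever the distribution admits one.

Ben-David and Ben-David [3] studied the sample complexity of learning when the labeling is known, and Boix-Adserà [4] developed a general theory of distillation. The latter work shows that very few samples suffice when good students exist over every distribution. It also gives efficient algorithms for certain teachers that compute a junta or a decision tree on their whole domain.

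On the negative side, Burstein and Wilmes [7] constructed a teacher that has depth-3 compressions over a family of distributions, but for which removing even one layer has exponential statistical query complexity. That teacher multiplies one coordinate by a factor exponential in its depth, and the distributions hide a parity in an exponentially small perturbation of that coordinate. One might well regard the example as pathological. Its authors suggest that smoothness, adversarial robustness, or the implicit bias of training could restore tractability.

In this paper we fix an arbitrary teacher and ask whether data can help to compress it. To our knowledge, the question has not been studied one teacher at a time. First, we show that every Lipschitz teacher obeys a dichotomy: a given error is either attainable with no data, or exponentially hard for statistical query algorithms. Second, we show that any algorithm that does substantially better with data than is possible without it, even for a single Lipschitz teacher, yields a PAC learner for all shallow networks. Finally, we drop the Lipschitz assumption. Data can then help, but only by filling in a lookup table whose locations are fixed in advance.

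These results narrow the search for positive guarantees. A hypothesis about a Lipschitz teacher alone, however it was trained, is useful only insofar as it makes the teacher compressible over all distributions at once (see Section 5).

## 2 Teachers and Data

A *teacher* is a measurable map $f:X\to[0,1]$ on a Borel set $X\subseteq[0,1]^n$. Algorithms may depend on $f$ in any way, so our lower bounds cover algorithms that inspect its weights. Throughout, $0<\gamma<1$, the parameters $L,\lambda_0,\lambda,\Lambda$ are at least 1, and $C$ is a sufficiently large absolute constant. Distances are Euclidean, and $\mathrm{clip}(t)=\min\{1,\max\{0,t\}\}$.

We use the network classes of [7]. The class $\mathrm{NN}_{\Lambda,k}$ consists of compositions of $k$ layers $x\mapsto\sigma(Wx+b)$, where $\|W\|_F\le\Lambda$ and each layer has a 1-Lipschitz activation $\sigma$ applied coordinatewise. The class of *students* $\mathcal H_{\Lambda,k}$ consists of those members with one output whose last activation takes values in $[0,1]$. This restriction costs nothing, since clipping the last activation never increases the error. Write
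$$\ell_h(x)=(f(x)-h(x))^2,\qquad \mathrm{err}_D(h)=\mathbb E_{x\sim D}\,\ell_h(x).$$

Let $\mathcal D_{\gamma,\lambda,j}$ be the family of all distributions $D$ on $X$ over which $f$ has a $(\gamma,\mathrm{NN}_{\lambda,j})$-compression, meaning that $\mathrm{err}_D(c)<\gamma$ for some $c\in\mathcal H_{\lambda,j}$. An algorithm has *error $\varepsilon$ over* a family $\mathcal D$ if, given access to any $D\in\mathcal D$, its output $h$ satisfies $\mathbb E\,\mathrm{err}_D(h)\le\varepsilon$. An algorithm that attains $\varepsilon$ with probability $1-\delta$ has error $\varepsilon+\delta$ in this sense. We may assume that algorithms respect their resource bounds and output some student on every input.

**Definition 1.** *A* lottery *is a finitely supported distribution $\mu$ on a class $\mathcal H$ of students. Its loss is $\ell_\mu(x)=\mathbb E_{h\sim\mu}\ell_h(x)$. The* data-free threshold *of $f$ is*
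$$\varepsilon^*(f,\mathcal H)=\inf_\mu\ \sup_{x\in X}\ \ell_\mu(x).$$

At the price of one layer and a polynomial increase in norm, a lottery can be replaced by a single student (Proposition 1).

A *statistical query (SQ)* algorithm [15,10] with tolerance $\tau\le1$ has only the following access to $D$. It submits measurable maps $g:X\to[0,1]$, and for each receives an adversarially chosen $v\ge0$ with $|\sqrt v-\sqrt{\mathbb E_Dg}|<\tau$. As in [7], its *total complexity* is the larger of $1/\tau$ and the number of queries. Its running time is unrestricted.

**Theorem 1.** *Let $f:[0,1]^n\to[0,1]$ be any $L$-Lipschitz teacher. Let $\mathcal H=\mathcal H_{\Lambda,k}$, let $\varepsilon^*=\varepsilon^*(f,\mathcal H)$, and let $\lambda\ge CnL/\gamma$. Among algorithms with outputs in $\mathcal H$,*

1. *there is one that uses no data and has error $\varepsilon^*+\gamma$ over all distributions,*
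2. *but every SQ algorithm with error $\varepsilon^*-\gamma$ over $\mathcal D_{\gamma,\lambda,1}$ has total complexity greater than $\gamma2^{n/3}/10$.*

In the second part, the algorithm is promised that a single neuron fits the teacher on the data. For $\Lambda\ge\lambda$, that neuron is itself a legal output. It has a triangle-wave activation, so on the cube it is also a ReLU network with one hidden layer of $O(\lambda\sqrt n)$ units. The promise nevertheless buys no improvement at all.

The theorem holds whatever the value of $\varepsilon^*$. This matters because lower bounds on $\varepsilon^*$ for explicit teachers run into barriers from circuit complexity [22]. A counting argument shows that $\varepsilon^*$ can be close to its maximum value of $1/4$ (Proposition 2).

For algorithms outside the SQ model, we give a reduction that needs no complexity assumption.

**Theorem 2.** *Let $f:[0,1]^n\to[0,1]$ be any $L$-Lipschitz teacher, and let $B=\lceil\log_2(4/\gamma)\rceil$. Let $\mathcal C$ be the class of Boolean functions on $n_0\le n/B-1$ bits computed by networks in $\mathrm{NN}_{\lambda_0,j}$. Let $\Lambda\ge\lambda\ge Cn^{3/2}L\lambda_0/\gamma$. Suppose an algorithm $A$ takes $m$ samples, has outputs in $\mathcal H_{\Lambda,k}$, and has error*
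$$\varepsilon^*(f,\mathcal H_{\Lambda,k+1})-\gamma$$
*over $\mathcal D_{\gamma,\lambda,j+3}$. Then $\mathcal C$ is PAC learnable over all distributions, to error and failure probability $\delta$, using*

1. *$\mathrm{poly}(n,m,1/\gamma,1/\delta)$ examples, arithmetic operations, calls to $A$, and evaluations of its outputs, and*
2. *a list of $\mathrm{poly}(n,m,1/\gamma)$ numbers as advice, independent of the target and its distribution.*

*The learner's hypothesis is a majority vote of thresholded differences of depth-$k$ networks.*

Already for $j=2$ and polynomial $\lambda_0$, the class $\mathcal C$ contains depth-2 majority circuits, which are hard to learn under lattice assumptions [16].

Without the Lipschitz assumption, data can help. A teacher on $[0,1]$ may oscillate far too quickly for any student, and yet, if it agrees with a slowly varying function on the data, a histogram will find that function. The next theorem says that this is the only way in which data helps.

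**Definition 2 (Compressible off balls).** *A teacher is $(\varepsilon,\mathcal H)$-compressible off $M$ balls of radius $r$ if there are a lottery $\mu$ on $\mathcal H$ and at most $M$ closed balls of radius $r$, centered in $X$, such that $\ell_\mu(x)\le\varepsilon$ for every $x\in X$ outside the balls.*

**Theorem 3.** *Let $f$ be any teacher on any domain, and let $\mathcal H=\mathcal H_{\Lambda,k}$.*

1. *Suppose an SQ algorithm with outputs in $\mathcal H$ and total complexity $Q$ has error $\varepsilon$ over $\mathcal D_{\gamma,\lambda,1}$. Then $f$ is $(\varepsilon+\gamma,\mathcal H)$-compressible off $M=\lceil(10Q/\gamma)^3\rceil$ balls of radius $8(n+\ln M)/\lambda$.*
2. *Conversely, suppose $f$ is $(\varepsilon,\mathcal H)$-compressible off $M\ge1$ balls of radius $r=\gamma/\lambda^j$. Then an SQ algorithm of total complexity $18M/\gamma$ has error $\varepsilon+8\gamma$ over $\mathcal D_{\gamma,\lambda,j}$. Its outputs have depth $\max\{k,2\}+2$ and norm $\mathrm{poly}(n,k,\Lambda,M,1/r)$.*

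Thus, up to polynomial changes in the parameters and two layers, Definition 2 describes exactly the teachers that admit compression with polynomial SQ complexity. The first part extends to polynomial-time algorithms under the following hypothesis, which Naor and Reingold [17] derive from the (nonuniform) decisional Diffie–Hellman assumption.

**PRF Hypothesis.** There is a constant $j_0$ and, for each $N$, a random function $F_N:\{0,1\}^N\to\{0,1\}$ with two properties. It is always computed by a threshold circuit of depth $j_0$ whose size and integer weights are polynomial in $N$. No family of polynomial-size oracle circuits distinguishes it from a uniformly random function with non-negligible advantage.

Call an algorithm *efficient* if it is a family of randomized circuits of size $\mathrm{poly}(n)$, reading polynomially many bits of each sample, whose outputs can be evaluated to any inverse polynomial accuracy in polynomial time.

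**Theorem 4.** *Assume the PRF Hypothesis, and let $\gamma(n),r(n)$ be inverse polynomials. There is a polynomial $\lambda(n)$ with the following property. Let $f_n$ be any sequence of teachers, and suppose an efficient algorithm with outputs in $\mathcal H_n=\mathcal H_{\Lambda(n),k(n)}$ has error $\varepsilon(n)$ over $\mathcal D_{\gamma,\lambda,j_0+2}$. Then, for all large $n$, the teacher $f_n$ is $(\varepsilon+\gamma,\mathcal H_n)$-compressible off $\mathrm{poly}(n)$ balls of radius $r$.*

Our proofs borrow from several sources. Hiding information in small perturbations is the idea behind [7], although here it is the student, and not the teacher, that reads the information. Periodic neurons and periodic slabs are familiar hard instances [20,5]. The proof of Theorem 2 uses Yao's hybrid argument [23], as in Vadhan's reduction from learning to refutation [21]. Lemma 3 follows the minimax proof of the hard-core lemma [14]. The proof of Theorem 4 uses the rejection sampling of provably secure steganography [13]. The closest results in spirit are those showing that membership queries do not help in certain distribution-free learning problems [1,9]. Those results modify the target function, whereas our teacher is given and only the distribution can be changed.

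## 3 Compression vs. Learning from Scratch

We begin with some routine properties of the student classes.

**Proposition 1.** *Let $\mathcal H=\mathcal H_{\Lambda,k}$.*

1. *Every member of $\mathcal H$ is $\Lambda^k$-Lipschitz.*
2. *Allowing each neuron its own 1-Lipschitz activation gives no new functions on the cube.*
3. *For every nonempty convex family $\mathcal P$ of distributions on $X$,*
$$\sup_{P\in\mathcal P}\inf_{h\in\mathcal H}\mathrm{err}_P(h)=\inf_\mu\sup_{P\in\mathcal P}\mathbb E_P\,\ell_\mu.$$
4. *For every lottery $\mu$, there is an average $\bar h$ of $T=\mathrm{poly}(n,k,\log(2\Lambda),1/\gamma)$ students with $\ell_{\bar h}\le\ell_\mu+\gamma$ on $X$. On the cube, $\bar h\in\mathcal H_{\sqrt T\Lambda,k+1}$.*

*Proof.* The first claim holds because each layer is $\Lambda$-Lipschitz. For the second, shift the biases so that the preactivations in a layer range over widely separated intervals. Put a translate of the required activation on each interval, and interpolate linearly between them.

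For the third, the first claim shows that $\mathcal H$ has a finite $\delta$-net in the uniform norm on the cube. Passing to the net changes each side by at most $2\delta$. For a finite class, the vectors $(\mathrm{err}_P(h))_h$ form a bounded convex set in a Euclidean space, and the minimax theorem applies to its closure. Let $\delta\to0$.

For the fourth, draw $T$ students from $\mu$. By Hoeffding's inequality and a union bound over a grid of mesh $\gamma/(8\sqrt n\Lambda^k)$, their average is within $\gamma/2$ of $\mathbb E_\mu h$ on the whole cube with positive probability. Jensen's inequality then gives $\ell_{\bar h}\le\ell_\mu+\gamma$. Run the students side by side, and average them in one more layer. ∎

Call a distribution *$(M,r)$-spread* if every closed ball of radius $r$ has probability at most $1/M$. Our main lemma says that any spread distribution can be thinned, almost invisibly, until the teacher becomes a single neuron.

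**Lemma 1.** *Let $f$ be any teacher, let $P$ be an $(M,r)$-spread distribution on $X$ with $M\ge2$, and let $\lambda\ge4(n+\ln M)/r$. There is a random distribution $D$ such that*

1. *$\Pr[D\notin\mathcal D_{\gamma,\lambda,1}]\le3/(\gamma M)$, and*
2. *for every fixed measurable $g:X\to[0,1]$,*
$$\mathbb E\Big(\sqrt{\mathbb E_Dg}-\sqrt{\mathbb E_Pg}\Big)^2\le\frac8{\gamma M}.$$

*Proof.* Let $s=\sqrt{\ln M}/r$. Draw $w\sim N(0,s^2I_n)$ and, independently, $b$ uniformly from $[0,1]$. Define
$$\psi(t)=\gamma^{-1}\,\mathbf 1[\mathrm{dist}(t,\mathbb Z)<\gamma/2],\qquad \rho(x)=\psi\big(\langle w,x\rangle+b-f(x)/2\big),\qquad Z=\mathbb E_P\rho.$$
Let $D$ have density $\rho/Z$ with respect to $P$ if $Z>0$, and let $D=P$ otherwise.

Consider the neuron
$$c(x)=\mathrm{dist}\big(2\langle w,x\rangle+2b,\ 2\mathbb Z\big).$$
Its activation is 1-Lipschitz, has period 2, and is the identity on $[0,1]$. Wherever $\rho(x)>0$, its preactivation is within $\gamma$ of $f(x)$ modulo 2, and so $|c(x)-f(x)|<\gamma$. By Gaussian concentration, with probability at least $1-1/M$,
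$$\|2w\|\le2s\big(\sqrt n+\sqrt{2\ln M}\big)\le\lambda.$$
When this holds and $Z>0$, we have $D\in\mathcal D_{\gamma,\lambda,1}$.

The function $\psi$ has period 1, mean 1, and mean square $1/\gamma$. By Parseval's identity,
$$\mathbb E_b\,(\rho(x)-1)(\rho(y)-1)=\sum_{l\ne0}|\hat\psi(l)|^2\,e^{2\pi il(\langle w,x-y\rangle-f(x)/2+f(y)/2)}.$$
Averaging over $w$ gives
$$\big|\mathbb E_{w,b}\,(\rho(x)-1)(\rho(y)-1)\big|\le\gamma^{-1}e^{-2\pi^2s^2\|x-y\|^2}.$$
The exponential is at most $1/M$ when $\|x-y\|>r$. Since $P$ is spread, its mean over $y\sim P$ is at most $2/M$ for every $x$.

Write $p=\mathbb E_Pg$, $a=\mathbb E_P(g\rho)$, and $\alpha=2/(\gamma M)$. Multiplying the last display by $g(x)g(y)\le g(x)$ and integrating, we obtain
$$\mathbb E(a-p)^2\le\alpha p.$$
The case $g=1$ gives $\mathbb E(Z-1)^2\le\alpha$. Hence $\Pr[Z=0]\le\alpha$, which proves the first claim.

For the second claim, the difference in question vanishes if $p=0$ or $Z=0$. Otherwise, since $a\le Z$,
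$$\big|\sqrt{a/Z}-\sqrt p\big|\le\sqrt{a/Z}\,\big|1-\sqrt Z\big|+\big|\sqrt a-\sqrt p\big|\le|1-Z|+\frac{|a-p|}{\sqrt p}.$$
Each term on the right has mean square at most $\alpha$, so their sum has mean square at most $4\alpha$. ∎

It follows that an SQ algorithm that works under the promise also works on every spread distribution, whether or not the promise holds there.

**Lemma 2.** *Suppose an SQ algorithm with outputs in $\mathcal H$ and total complexity $Q$ has error $\varepsilon$ over $\mathcal D_{\gamma,\lambda,1}$. If $M\ge(10Q/\gamma)^3$ and $\lambda\ge4(n+\ln M)/r$, then every $(M,r)$-spread $P$ satisfies*
$$\inf_{h\in\mathcal H}\mathrm{err}_P(h)\le\varepsilon+\gamma/5.$$

*Proof.* Run the algorithm, answering each query $g$ with $\mathbb E_Pg$, and let $h$ be its output. Independently, draw $D$ from Lemma 1. Let $G$ be the event that $D\in\mathcal D_{\gamma,\lambda,1}$ and all the answers were valid for $D$. Once the algorithm's coins are fixed, so are its queries. Markov's inequality and a union bound therefore give
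$$\Pr[G^c]\le\frac3{\gamma M}+Q\cdot\frac{8Q^2}{\gamma M}\le\frac{11Q^3}{\gamma M}.$$

Consider the oracle for $D$ that answers $\mathbb E_Pg$ whenever this is valid, and $\mathbb E_Dg$ otherwise. On $G$, the algorithm outputs the same $h$ when run with this oracle. Hence $\mathbb E[\mathrm{err}_D(h)\mathbf 1_G]\le\varepsilon$.

Finally, apply Lemma 1 to $g=\ell_h$, using $|u-v|\le2|\sqrt u-\sqrt v|$ for $u,v\in[0,1]$. We obtain
$$\mathbb E\,\mathrm{err}_P(h)\le\varepsilon+\frac{11Q^3}{\gamma M}+2\sqrt{\frac8{\gamma M}}\le\varepsilon+\frac\gamma5.\qquad∎$$

*Proof (Proof of Theorem 1).* For the first claim, output a draw from a lottery that is within $\gamma$ of optimal.

For the second, apply Proposition 1(3) to the finitely supported distributions. This gives $P_0$ with $\mathrm{err}_{P_0}(h)\ge\varepsilon^*-\gamma/8$ for all $h\in\mathcal H$. Put $\eta=\gamma/(16L\sqrt n)$, and let $P$ be the distribution of
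$$x=(1-\eta)x_0+\eta u,$$
where $x_0\sim P_0$ and $u$ is independent and uniform on the cube. Then $|f(x)-f(x_0)|\le\gamma/16$.

For fixed $u$ and $h\in\mathcal H$, the map $x_0\mapsto h((1-\eta)x_0+\eta u)$ is again in $\mathcal H$: its first weight matrix has shrunk and its first bias has changed. Therefore
$$\mathrm{err}_P(h)\ge\mathbb E\,(f(x_0)-h(x))^2-\gamma/8\ge\varepsilon^*-\gamma/4.$$

The density of $P$ is at most $\eta^{-n}$, and a ball of radius $r$ has volume at most $(2\pi e/n)^{n/2}r^n$. So $P$ is $(2^n,r)$-spread for $r=\eta\sqrt n/10=\gamma/(160L)$. If the total complexity were at most $\gamma2^{n/3}/10$, Lemma 2 would apply with $M=2^n$ and give $\inf_h\mathrm{err}_P(h)\le\varepsilon^*-4\gamma/5$, a contradiction. ∎

To prove Theorem 2, we write the teacher's output into the low-order digits of its input, masked by values of the concept to be learned.

*Proof (Proof of Theorem 2).* Write $\varepsilon^+=\varepsilon^*(f,\mathcal H_{\Lambda,k+1})$. Choose a finitely supported $P_0$ on which every member of $\mathcal H_{\Lambda,k+1}$ has error at least $\varepsilon^+-\gamma/8$.

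We first clear space in the input. Let $J=\lceil32L\sqrt n/\gamma\rceil$ and $\omega=\gamma/(4n)$. For $\theta\in[0,1]$, define
$$R(t)=\frac1J\sum_{i=1}^{J-1}\mathrm{clip}\Big(\frac{Jt+\theta-i}\omega\Big),$$
and apply $R$ to vectors coordinatewise. This function is $(1/\omega)$-Lipschitz, takes values in $[0,1-1/J]$, and satisfies $|R(t)-t|\le1/J$ on $[0,1]$. For fixed $t$ and uniform $\theta$, it lies in $J^{-1}\mathbb Z$ with probability at least $1-\omega$. We may therefore fix $\theta$ so that $R(x_0)\in J^{-1}\mathbb Z^n$ with probability at least $1-\gamma/4$ over $x_0\sim P_0$.

Choose $a(x_0)\in\{0,1\}^B$ with $|f(x_0)-\sum_i2^{-i}a_i(x_0)|\le2^{-B}\le\gamma/4$. Given $z_1,\dots,z_B\in\{0,1\}^{n_0}$ and $y\in\{0,1\}^B$, put
$$v=(z_1,\dots,z_B,\ a(x_0)\oplus y,\ 0,\dots,0)\in\{0,1\}^n,\qquad x=R(x_0)+\frac v{2J}.\tag{1}$$
Then $x$ lies in the cube, and $|f(x)-f(x_0)|\le2L\sqrt n/J\le\gamma/16$.

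Fix a target $c\in\mathcal C$ and a distribution $\nu$ on $\{0,1\}^{n_0}$. Let $D$ be the distribution of $x$ when $x_0\sim P_0$ and $z_1,\dots,z_B\sim\nu$ are independent and $y_i=c(z_i)$. One sample from $D$ can be made from $B$ labeled examples and one draw from $P_0$.

We claim that $D\in\mathcal D_{\gamma,\lambda,j+3}$. When $R(x_0)\in J^{-1}\mathbb Z^n$, one layer recovers the bits $v_l=\mathrm{dist}(2Jx_l,2\mathbb Z)$. The next $j$ layers compute the values $c(z_i)$ while carrying the masked bits. One more layer computes $a_i=|(a_i\oplus y_i)-c(z_i)|$, and the last outputs $\mathrm{clip}(\sum_i2^{-i}a_i)$. Every weight matrix has Frobenius norm at most $\lambda$. The error is at most $(\gamma/4+\gamma/16)^2+\gamma/4<\gamma$, which proves the claim.

Run $A$ on $m$ samples from $D$ to obtain $h$. For $0\le i\le B$, let
$$H_i=\mathbb E\,(f(x_0)-h(x))^2,$$
where $x$ is a fresh point of the form (1), with $y_1,\dots,y_i$ the correct labels and the remaining $y_l$ independent fair bits. The guarantee of $A$ gives $H_B\le\varepsilon^+-7\gamma/8$.

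When $i=0$, the string $v$ is independent of $x_0$. For fixed $v$ and $h$, the map $x_0\mapsto h(R(x_0)+v/(2J))$ belongs to $\mathcal H_{\Lambda,k+1}$, because $R$ is a layer of norm $\sqrt n/\omega\le\Lambda$. Hence $H_0\ge\varepsilon^+-\gamma/8$, and
$$H_0-H_B\ge3\gamma/4.$$

We now build a weak learner. Choose $i\in\{1,\dots,B\}$ uniformly, and draw $x_0$ and the pairs $(z_l,y_l)$ for $l\ne i$ as in the definition of $H_i$. For $e\in\{0,1\}$, let
$$h_e(z)=\tfrac12(f(x_0)-h(x))^2,\qquad\text{where $x$ is given by (1) with }(z_i,y_i)=(z,e).$$
Both $h_0$ and $h_1$ are depth-$k$ networks of norm at most $\Lambda$. Indeed, $x$ is an affine contraction of $z$, and the half square can be absorbed into the last activation. Draw $\xi$ uniformly from $[-1/2,1/2]$, and output the predictor
$$z\mapsto\mathbf 1[h_0(z)-h_1(z)\ge\xi].$$
Its expected accuracy over $z\sim\nu$ is
$$\frac12+\mathbb E\big[h_{1-c(z)}(z)-h_{c(z)}(z)\big]=\frac12+\frac1B\sum_{i=1}^B(H_{i-1}-H_i)\ge\frac12+\frac{3\gamma}{4B}.$$

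Next we replace the draws from $P_0$ by advice, using Newman's argument [18]. The experiment involves an $(m+1)$-tuple of such draws and an independent table of $B(m+1)$ labeled examples, one of which serves as the test example. There are at most $2^{n(m+1)}$ tables. By Hoeffding's inequality and a union bound, there is a list of $O(n(m+1)B^2/\gamma^2)$ tuples such that drawing the tuple from the list changes the success probability by at most $\gamma/(4B)$ for every table. The advice consists of $J$ and the values $R(x_0)$ and $f(x_0)$ for the points in this list.

The expected advantage is now at least $\alpha=\gamma/(2B)$ for every $c$ and $\nu$. So the advantage is at least $\alpha/2$ with probability at least $\alpha$. Repeating and testing on fresh examples gives advantage $\alpha/4$ with high probability. Boosting [11] turns a distribution-free weak learner into a PAC learner with overhead polynomial in $1/\alpha$ and $1/\delta$, whose hypothesis is a majority vote of weak hypotheses. ∎

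We close the section by checking that the hard side of the dichotomy occurs at every depth. The constant student $1/2$ shows that $\varepsilon^*\le1/4$ always.

**Proposition 2.** *Fix $k$, $\gamma$, and a polynomial $\Lambda(n)$. For large $n$, some 1-Lipschitz ReLU network $f$ of polynomial size has $\varepsilon^*(f,\mathcal H_{\Lambda,k})\ge1/4-\gamma$.*

*Proof.* Let $\mathcal F_0=\{0,\pm x_1,\dots,\pm x_n\}$. Let $\mathcal F_i$ consist of the maps $\sigma\circ g$, where $g$ is a convex combination of members of $\mathcal F_{i-1}$ and $\sigma$ is 1-Lipschitz with $\sigma(0)=0$. By induction, a neuron in layer $i$ computes a constant plus $a$ times a member of $\mathcal F_i$. Here $a$ is the neuron's entry in $|W_i|\cdots|W_1|\mathbf 1$, with absolute values taken entrywise, so $a\le\sqrt n\Lambda^i$.

On $\{0,1\}^n$, a convex combination of functions bounded by 1 is within $\delta$ of an average of $O(n/\delta^2)$ of them. The activations on $[-1,1]$ have a $\delta$-net of size $2^{O(1/\delta)}$. So $\mathcal F_k$ has a $2k\delta$-net on $\{0,1\}^n$ of size $\exp((n/\delta)^{O(k)})$, and $\mathcal H_{\Lambda,k}$ has a $(\gamma/4)$-net there of size $\exp(\mathrm{poly}(n))$.

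Label a sufficiently large polynomial number of vertices by independent fair bits. By Hoeffding's inequality, for some labeling every member of the net has mean squared error at least $1/4-\gamma/2$ on these vertices. Every student then has error at least $1/4-\gamma$. Take $f(x)=\max_v(1-\|x-v\|_\infty)$, where $v$ ranges over the vertices labeled 1. ∎

## 4 Compression vs. Memorization

For a general teacher, a hard distribution cannot be made spread by adding noise. The following lemma describes what happens when no hard distribution is spread.

**Lemma 3.** *Let $\mathcal H=\mathcal H_{\Lambda,k}$, let $M$ be a positive integer, and let $\theta<\theta'$. Suppose $\inf_{h\in\mathcal H}\mathrm{err}_P(h)\le\theta$ for every finitely supported $(M,r)$-spread distribution $P$ on $X$. Then $f$ is $(\theta',\mathcal H)$-compressible off $M$ balls of radius $2r$.*

*Proof.* These distributions form a convex family. By Proposition 1(3), some lottery $\mu$ has $\mathbb E_P\ell_\mu\le\theta'$ for all of them. (If the family is empty, take any lottery.) Let $S=\{x\in X:\ell_\mu(x)>\theta'\}$.

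If $S$ contained $M$ points at pairwise distances greater than $2r$, the uniform distribution on them would be $(M,r)$-spread and would contradict the choice of $\mu$. So a maximal set of such points has fewer than $M$ members, and the balls of radius $2r$ around them cover $S$. ∎

*Proof (Proof of Theorem 3).* The first claim follows from Lemmas 2 and 3 with $r=4(n+\ln M)/\lambda$.

For the second, let $x_1,\dots,x_M$ be the centers of the balls. By Proposition 1(4), there are students $h_1,\dots,h_T$ whose average $\bar h$ has loss at most $\varepsilon+\gamma$ outside the balls. The algorithm draws $t$ uniformly from $[r^2,2r^2]$. Let $S_i$ be the set of $x\in X$ for which $i$ is the least index with $\|x-x_i\|^2\le t$.

The algorithm queries each $\mathbf 1_{S_i}$ and $f\mathbf 1_{S_i}$ with tolerance $\tau=\gamma/(18M)$. The answers $p_i$ and $m_i$ have additive error at most $3\tau$. It then chooses $v_i\in[0,1]$ minimizing $p_iv^2-2m_iv$. Up to a term independent of $v$, this objective is within $9\tau$ of $\mathbb E_D[\mathbf 1_{S_i}(f-v)^2]$. So $v_i$ minimizes the latter to within $18\tau$.

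Let $c\in\mathcal H_{\lambda,j}$ satisfy $\mathrm{err}_D(c)<\gamma$. On $S_i$ we have $|c(x)-c(x_i)|\le\sqrt2\,r\lambda^j\le2\gamma$. Comparing $v_i$ with $c(x_i)$ gives
$$\sum_i\mathbb E_D\big[\mathbf 1_{S_i}(f-v_i)^2\big]\le\gamma+4\gamma+18M\tau=6\gamma.$$
Thus the function $g_0$ that equals $v_i$ on $S_i$ and $\bar h$ elsewhere has error at most $\varepsilon+7\gamma$.

It remains to realize $g_0$ by a network. Put $\omega=\gamma r^2/M$ and
$$\chi_i(x)=\mathrm{clip}\Big(\frac{t+\omega-\|x-x_i\|^2}\omega\Big).$$
These maps take two layers, the first of which computes the coordinates of $x$ and half their squares. Writing $u_+=\max\{u,0\}$, the algorithm outputs
$$g=\mathrm{clip}\bigg(\frac1T\sum_{s=1}^T\Big(h_s-\sum_i\chi_i\Big)_++\sum_iv_i\Big(\chi_i-\sum_{i'<i}\chi_{i'}\Big)_+\bigg).$$
This network has the stated depth and norm. It agrees with $g_0$ at $x$ unless $t<\|x-x_i\|^2<t+\omega$ for some $i$. For each $x$, that event has probability at most $M\omega/r^2=\gamma$ over $t$. The expected error is therefore at most $\varepsilon+8\gamma$. ∎

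On the domain $X=\{0,1\}^n$, a ball of radius less than 1 is a single point, and we can set $v_i=f(x_i)$ without making any queries. So for *every* teacher on the Boolean cube, a polynomial SQ algorithm for $\mathcal D_{\gamma,16n,1}$ can be replaced by one student, of polynomially larger norm and depth $\max\{k,2\}+2$, that works on all inputs.

Theorem 3 also explains the example of [7]. Take the teacher $\mathrm{clip}(\Lambda^dx_n)$ on the solid cube, with students in $\mathcal H_{\Lambda,d-1}$ and $\lambda=\Lambda=32n$. For each $y\in\{0,1\}^{n-1}$, the teacher differs by 1 at the points $(y,0)$ and $(y,\Lambda^{-d})$, while a student differs by at most $1/\Lambda$. Every lottery therefore has loss greater than $1/5$ at one point of each pair. A ball of radius less than $1/2$ meets at most one pair. For fixed $\varepsilon+\gamma\le1/5$, this forces $M\ge2^{n-1}$, and we recover total complexity $\exp(\Omega(\Lambda))$, with an approximate single-neuron promise in place of their lossless depth-3 promise.

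*Proof (Proof of Theorem 4).* Let the algorithm take $m$ samples. Let $q$ be a power of two with $1/\gamma<q\le2/\gamma$, and put
$$K=\lceil8q(m+1)/\gamma\rceil,\qquad M=\lceil8K^2/\gamma\rceil.$$
By Lemma 3, it suffices to show that for large $n$, every finitely supported $(M,r/2)$-spread $P$ has $\inf_h\mathrm{err}_P(h)\le\varepsilon+\gamma/2$. Suppose that for infinitely many $n$ some $P$ violates this.

Take a grid of cubical cells of side $s=r/(2\sqrt n)$, and let $\omega=\gamma s/(16n)$. Under a uniformly random shift of the grid, any given point is within $\omega$ of a wall with probability at most $2n\omega/s=\gamma/8$. Fix a shift for which such points have $P$-probability at most $\gamma/8$, and let $P'$ be $P$ conditioned on avoiding them. Each cell has diameter $r/2$, and so has $P'$-probability at most $2/M$.

Define $\kappa(x)\in\{0,\dots,q-1\}$ by letting its $i$th bit be the value of $F_N$ on the pair consisting of $i$ and the index of the cell containing $x$. Here $n\le N\le\mathrm{poly}(n)$.

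On the support of $P'$, the map $\kappa/q$ is computed by a network of depth $j_0+2$. Each bit of the cell index is a function of one coordinate, and is $(1/\omega)$-Lipschitz after interpolation across the walls, so the first layer can compute these bits. The next $j_0$ layers run the threshold circuits, each gate being $\mathrm{clip}$ of an integer affine form. The last layer adds the bits of $\kappa$ with the appropriate weights. The norm is bounded by a polynomial $\lambda(n)$ that does not depend on $P$, the teacher, or the algorithm.

Let $a(x)=\min\{\lfloor qf(x)\rfloor,q-1\}$, so that $|f-a/q|\le1/q<\gamma$. Let $D_\kappa$ be $P'$ conditioned on $\kappa(x)=a(x)$. Whenever it is defined, $D_\kappa\in\mathcal D_{\gamma,\lambda,j_0+2}$.

Now consider the following experiment. Draw $K$ points from $P'$, and keep those with $\kappa(x)=a(x)$. If fewer than $m+1$ are kept, return 0. Otherwise, run the algorithm on the first $m$ kept points, and return the loss of its student on the next one. Conditioned on $\kappa$ and on which draws are kept, the kept points are independent samples from $D_\kappa$. So the expected return is at most $\varepsilon$.

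Replace $F_N$ by a uniformly random function. Except with probability $K^2/M\le\gamma/8$, the $K$ points lie in distinct cells. Outside that event, the experiment can be coupled with one in which each point is kept by an independent coin of bias $1/q$. In the latter experiment the kept points are independent samples from $P'$. By Markov's inequality for the waiting time, too few are kept with probability at most $q(m+1)/K\le\gamma/8$. Since $P'$ is within total variation distance $\gamma/8$ of $P$, the expected return is now at least
$$\inf_h\mathrm{err}_P(h)-3\gamma/8>\varepsilon+\gamma/8.$$

By averaging, some fixed choice of the $K$ points preserves this gap of $\gamma/8$. Hardwire these points to polynomial precision, together with their cell indices and their values of $a$ and $f$. A polynomial-size oracle circuit can then run the experiment and accept with probability within $\gamma/32$ of the returned value. It distinguishes $F_N$ from a random function with advantage at least $\gamma/16$ for infinitely many $N$, contradicting the PRF Hypothesis. ∎

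## 5 Outlook

Burstein and Wilmes asked whether smoothness or robustness of the teacher makes depth compression feasible. For guarantees that hold over every distribution admitting a good student, it does not: smoothness is the very property that lets us hide a learning problem in the teacher's inputs.

Two routes to positive results remain. One is to show that trained networks have small data-free thresholds. That would leave the problem of computing a good lottery from the weights, which our upper bounds do not address, since they count only accesses to the data. The other is to assume more about the distribution than the existence of a good student. Such an assumption must exclude the thinning in Lemma 1, which typically multiplies the density by only $O(1/\gamma)$.

We do not know whether the extra layer in Theorem 2 is necessary, or whether Theorem 4 holds under a standard assumption when the promised student is a single neuron.
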